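\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\ee}{\mathbf e}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}

\begin{document}
\title{Optimal Dirichlet Networks in any Codimension are Finite Trees for Large Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study the compact connected sets in $\R^d$ that minimize the compliance of the $p$-Laplacian plus a multiple of their length. In every dimension, and for all $p$ above a threshold depending only on $d$, we prove that a minimizer is locally a finite tree. Its edges are $C^{1,\beta}$ away from the endpoints of the tree and meet in threes at $120^\circ$. In a convex or $C^1$ domain the whole minimizer is a finite tree. For large $p$ this proves the finiteness conjectured by Bulanyi. We also obtain a condition of optimality at the endpoints, and a bound on their number that does not degenerate as $p\to\infty$.

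\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded open set, loaded by a force $f$ and clamped along its boundary and along a compact connected set $\Sigma\subset\overline\Omega$. The displacement $u_\Sigma$ solves
\begin{equation}\label{state}
\begin{cases}
-\dive\big(|\nabla u|^{p-2}\nabla u\big)=f&\hbox{in }\Omega\setminus\Sigma\\
u=0&\hbox{on }\partial\Omega\cup\Sigma .
\end{cases}
\end{equation}
Given $\lambda>0$ and $p>d-1$, we ask for the structure of the solutions of
\begin{equation}\label{prob}
\min\Big\{\frac1{p'}\int_\Omega fu_\Sigma\,dx+\lambda\HH^1(\Sigma)\ :\ \Sigma\subset\overline\Omega\hbox{ compact and connected}\Big\}.
\end{equation}

This is the model case of the problems considered by Buttazzo and Nayam \cite{BN}. They look for conditions of optimality in arbitrary codimension, assuming that the optimal sets are $C^{1,\alpha}$, and they leave the regularity open. For $d=p=2$, Chambolle, Lamboley, Lemenant and Stepanov \cite{CLLS} proved that a minimizer consists of finitely many curves, regular away from their ends and meeting in threes at $120^\circ$. Their proof uses Bonnet's monotonicity formula and classification of blow-up limits \cite{Bon}. For general $p>d-1$, Bulanyi and Lemenant \cite{BL} in the plane, and Bulanyi \cite{Bul} in all dimensions, proved that minimizers have no loops and are $C^{1,\alpha}$ near $\HH^1$-almost every interior point. Bulanyi conjectured that they are finite unions of regular curves, and identified the lack of a monotonicity formula as the obstacle. To our knowledge, finiteness has not been established for any $p$ when $d\ge3$.

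As $p\to\infty$, problem \eqref{prob} tends to the average distance problem \cite{BSa}. There finiteness is known \cite{BSt,LS,OB}, because each endpoint attracts a fixed amount of mass. That argument fails for every finite $p$. The positive $p$-harmonic function vanishing on a half-line is homogeneous of degree $1-(d-1)/p$, see \cite{ALV}. So the load carried within distance $r$ of an endpoint is expected to be only of order $r^{(d-1)/p}$. The energy is of order $r$, like the length, and scaling does not exclude a tree that branches at infinitely many scales.

We exclude such trees for all $p\ge p_0(d)$, and prove the following.
\begin{itemize}
\item A minimizer is locally a finite tree in $\Omega$. It is a finite tree if $\Omega$ is convex or $C^1$ (Theorem \ref{tree}).
\item Near a point of $\Omega$ that is not an endpoint, it is a $C^{1,\beta}$ arc or three $C^{1,\beta}$ arcs meeting at $120^\circ$ (Theorem \ref{reg}).
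\item The load carried within a small distance $r$ of an endpoint is a universal multiple of $\lambda^{1/p'}r^{(d-1)/p}$, up to a relative error that tends to zero as $p\to\infty$ (Theorem \ref{tip}).
\item For convex $\Omega$ and bounded $f$, the number of endpoints satisfies a bound with constants independent of $p$ (Theorem \ref{count}).
\end{itemize}
The threshold $p_0(d)$ does not depend on $\Omega$, $f$ or $\lambda$, but it comes from a compactness argument and is not explicit. We do not treat the range $d-1<p<p_0(d)$. As in \cite{CLLS}, we do not prove that an edge is $C^1$ up to an endpoint of the tree.

Here is the idea. For large $p$, a rescaling $h$ of $|u|^{p-1}$ approximates the flux through the spheres centred at a point of $\Sigma$. It plays the part of the transport density of Evans and Gangbo \cite{EG}. We construct a quantity $W\approx\frac12\int h^2$ whose derivative in $\log r$ is roughly at least
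$$\frac1p\int_{S^{d-1}}\big(|\nabla h|^2-(d-1)h^2\big).$$
Connectedness of $\Sigma$ confines $h$, in the limit, to a hemisphere, whose first eigenvalue is exactly $d-1$. This step is in the spirit of Carleman's method and of \cite{Bon}. However, the errors are not summable over the scales, so it gives no monotonicity formula. We compensate by showing that, wherever $W$ varies slowly, minimality forces it to be close to one universal value. This prevents the errors from accumulating.

\section{Setting of the problem and comparison estimates}\label{setting}

We assume $p\ge2d$ and, as in \cite{Bul},
$$f\in L^q(\Omega),\qquad \frac{dp}{dp-d+1}<q\le\infty .$$
This includes $q=p'$. No sign is imposed on $f$. All functions are extended by zero outside $\Omega$. We write $\omega_k$ for the volume of the unit ball of $\R^k$, and
$$\kappa=\frac{d-1}p,\quad \gamma=1-\kappa,\quad \alpha=\frac{p-d}{p-1},\quad \delta=d-\frac dq-\kappa>0,\quad \sigma(\xi)=|\xi|^{p-2}\xi .$$
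Note that $\frac12\le\alpha=\gamma-\frac\kappa{p-1}$. Constants $C,c$ depend only on $d$, unless a subscript indicates a further parameter. In particular they do not depend on $p$. Constants $\bar C$ may depend on all the data.

Since $p>d$, the space $W^{1,p}_0(\Omega\setminus\Sigma)$ consists of the continuous $W^{1,p}(\R^d)$ functions vanishing on $\Sigma\cup\Omega^c$. On this space $u_\Sigma$ minimizes $I(v)=\int(\frac1p|\nabla v|^p-fv)$, and the first term of \eqref{prob} equals $-I(u_\Sigma)$. Minimizers of \eqref{prob} exist by the theorems of Blaschke, Go\l ab and \v Sver\'ak, see \cite{BN,Bul}. Throughout, $\Sigma$ is a minimizer with more than one point and $u=u_\Sigma$.

Test \eqref{state} with $\varphi\max(-1,\min(u/s,1))$, where $\varphi\ge0$, and let $s\to0$. This shows that
$$\mu:=\dive\sigma(\nabla|u|)+|f|$$
is a nonnegative measure on $\R^d$. Its mass is $\|f\|_1$. For $f\ge0$ it is the load carried by $\Sigma\cup\partial\Omega$.

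For $A,r>0$, the set $(\Sigma-x)/r$ is a minimizer in $(\Omega-x)/r$, with
\begin{equation}\label{scale}
\tilde u(y)=Ar^{-\gamma}u(x+ry),\qquad \tilde f(y)=A^{p-1}r^{d-\kappa}f(x+ry),\qquad\tilde\lambda=A^p\lambda ,
\end{equation}
and $\tilde\mu(B_s)=A^{p-1}r^{-\kappa}\mu(B_{rs}(x))$.

Put $\Omega^*=\overline\Omega$ if $\Omega$ is convex or of class $C^1$, and $\Omega^*=\Omega$ otherwise. Given $\eps>0$, the following holds for small $\rho$, uniformly for $x$ in a compact subset of $\Omega^*$:
\begin{equation}\label{join}
\hbox{any }y,z\in\overline\Omega\cap B_\rho(x)\hbox{ are joined in }\overline\Omega\hbox{ by a curve of length}\le(1+\eps)|y-z|.
\end{equation}

\begin{dfn}
A loop is a homeomorphic image of a circle. An endpoint of a continuum is a point with arbitrarily small relative neighbourhoods whose relative boundary is a single point. A finite tree is a continuum without loops that is a finite union of arcs meeting only at their ends.
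\end{dfn}

We recall some classical facts, see \cite{AFP,Fal}. A continuum of finite length is arcwise connected, locally connected and rectifiable. For $x\in\Sigma$ set
$$\ell_x(s)=\HH^1(\Sigma\cap B_s(x)),\qquad n_x(s)=\#(\Sigma\cap\partial B_s(x)).$$
Then $n_x\le\ell_x'$ a.e., and $\ell_x(s)/2s\to1$ as $s\to0$ for $\HH^1$-a.e.\ $x$. By arcwise connectedness, every component of $\Sigma\setminus B_s(x)$ meets $\partial B_s(x)$. Finally, a locally connected continuum with no loops and finitely many endpoints is a finite tree \cite[Theorems 9.28 and 10.7]{Nad}.

We also use the inequalities
\begin{equation}\label{basic}
(\sigma(\xi)-\sigma(\xi'))\cdot(\xi-\xi')\ge2^{2-p}|\xi-\xi'|^p,\qquad
\mathop{\rm osc}_{B_r}v\le Cr^{1-d/p}\|\nabla v\|_{L^p(B_r)} .
\end{equation}
The constant in the second is uniform for $p\ge2d$, by H\"older's inequality and the case $p=2d$. We abbreviate $[f]_B=(\int_B|f|)^{1/(p-1)}$. Part (iv) of the next lemma replaces the localization lemma of \cite{CLLS}. Its advantage is that it becomes sharp as $p\to\infty$.

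\begin{lem}\label{comp}
Let $\Sigma'\subset\overline\Omega$ be compact and connected, and let $u'=u_{\Sigma'}$.
\begin{enumerate}
\item[(i)] If $y\in\Sigma'\cup\Omega^c$ and $z\in B=B_\rho(y)$, then
$$|u'(z)|\le(|z-y|/\rho)^\alpha\sup_B|u'|+C\rho^\alpha[f]_B .$$
\item[(ii)] For concentric balls of radii $r<\rho$, with $M=\sup_{B_\rho}|u|$,
$$\int_{B_r}|\nabla u|^p\le\omega_d\rho^d\Big(\frac M{\rho-r}\Big)^p+pM\int_{B_\rho}|f| .$$
\item[(iii)] If $\Sigma\triangle\Sigma'\subset\overline B_r$ and $\Sigma'$ meets $\overline B_r$, then
$$\sup|u'-u|\le C\big(\sup_{B_{9r}}|u|+r^\alpha[f]_{B_{9r}}\big).$$
\item[(iv)] If $\chi$ is Lipschitz, $0\le\chi\le1$ and $\chi=1$ on $\Sigma\setminus\Sigma'$, then, with $w=u'-u/p'$,
$$\lambda\big(\HH^1(\Sigma)-\HH^1(\Sigma')\big)\le\int\chi fw-\int w\,\sigma(\nabla u)\cdot\nabla\chi .$$
\item[(v)] If $\Sigma_0\subset\Sigma\cap\Omega^*$ is compact, there is $\bar C_0$ such that $|u(z)|\le\bar C_0|z-x|^\gamma$ for $x\in\Sigma_0$ and $z\in\R^d$. If $\Omega$ is convex, one can take $\bar C_0=C\lambda^{1/p}$.
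\end{enumerate}
\end{lem}

\begin{proof}
(i) The function $\psi(z)=(|z-y|/\rho)^\alpha\sup_B|u'|$ belongs to $W^{1,p}(B)$ and is $p$-harmonic away from $y$. The function $v=(\pm u'-\psi)_+$ vanishes on $\partial B$ and on $\Sigma'\cup\Omega^c$, so it is a test function for both equations. Hence $2^{2-p}\int_B|\nabla v|^p\le\sup v\int_B|f|$, and \eqref{basic} gives $\sup v\le C\rho^\alpha[f]_B$.

(ii) Centre the balls at $0$ and let $\psi=M(|z|-r)_+/(\rho-r)$. Replace $u$ in $B_\rho$ by $v=\max(-\psi,\min(u,\psi))$. The inequality $I(u)\le I(v)$ gives
$$\int_{B_\rho\cap\{|u|>\psi\}}|\nabla u|^p\le\int_{B_\rho}|\nabla\psi|^p+pM\int_{B_\rho}|f| .$$

(iii) Let $m=\sup_{B_r}|u'-u|$. Testing both equations with $(\pm(u'-u)-m)_+$ shows that $|u'-u|\le m$ everywhere. Let $M=\sup_{B_{9r}}|u|$ and apply (i) with $y\in\Sigma'\cap\overline B_r$ and $\rho=8r$. We get $m\le M+\frac12(M+m)+Cr^\alpha[f]_{B_{9r}}$.

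(iv) The functional $\mathcal L(\varphi)=\int(f\varphi-\sigma(\nabla u)\cdot\nabla\varphi)$ vanishes on $W^{1,p}_0(\Omega\setminus\Sigma)$. By Young's inequality, $\mathcal B:=\frac1p|\nabla u'|^p-\sigma(\nabla u)\cdot\nabla w\ge0$. Minimality of $\Sigma$ gives
\begin{equation}\label{breg}
\lambda\big(\HH^1(\Sigma)-\HH^1(\Sigma')\big)\le I(u)-I(u')=\mathcal L(u'-u)-\int\mathcal B .
\end{equation}
Since $u'-u-\chi w$ vanishes on $\Sigma\cup\Omega^c$, we have $\mathcal L(u'-u)=\mathcal L(\chi w)$. Moreover $-\mathcal B\le-\chi\mathcal B\le\chi\,\sigma(\nabla u)\cdot\nabla w$. The claim follows.

(v) As $u$ is bounded, it suffices to consider $z\in\Omega$ near $x$. Let $\Sigma'$ be $\Sigma$ together with a curve from $x$ to $z$ of length at most $2|z-x|$. Then $\mathcal L(u'-u)=0$, and \eqref{breg} gives $\int\mathcal B\le2\lambda|z-x|$. Integrating the first inequality of \eqref{basic} gives $\mathcal B\ge\frac1p2^{2-p}|\nabla(u'-u)|^p$. Since $u-u'$ equals $0$ at $x$ and $u(z)$ at $z$, the second inequality yields $|u(z)|\le C\lambda^{1/p}|z-x|^\gamma$. In a convex set the argument applies to every $z\in\Omega$.
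\end{proof}

We record a consequence. Let $x\in\Sigma$, $r\le1$, and let $\Sigma'$ be as in (iii) for the ball $B_r(x)$. Then
\begin{equation}\label{cost}
\HH^1(\Sigma)-\HH^1(\Sigma')\le\bar C\Big(\int_{B_{9r}(x)}|\nabla u|^p+r^{1+\delta}\Big).
\end{equation}
Indeed, define $a$ by $a^p=r^{-1}\int_{B_{9r}}|\nabla u|^p+r^{\delta p'}$, and note that $\int_{B_{9r}}|f|\le\bar Cr^{\kappa+\delta}$. By \eqref{basic} and (iii), $|w|\le\bar Cr^\gamma a$ on $B_{2r}$. By H\"older's inequality, $\int_{B_{2r}}(|f|+r^{-1}|\nabla u|^{p-1})\le\bar Cr^\kappa a^{p-1}$. Now use (iv) with a cutoff between $B_r$ and $B_{2r}$.

\section{Case of a general point: an almost monotone quantity}\label{mono}

Fix a point of $\Sigma\cap\Omega^*$ and take it as the origin. Write $z=e^t\theta$ with $\theta\in S=S^{d-1}$. On the cylinder $\R\times S$ define
\begin{gather*}
V=\gamma e^{-\gamma t}|u|(z),\qquad P=e^{\kappa t}(\nabla|u|)(z),\qquad J=\sigma(P),\qquad j=J\cdot\theta,\\
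h=V^{p-1},\qquad N=(J-h\theta)\cdot(P-V\theta),\qquad \EE=\gamma(p-1)V^{p-2}N .
\end{gather*}
For functions on the cylinder, $\nabla$ means $\theta\,\partial_t+\nabla_S$. Thus $\nabla V=\gamma(P-V\theta)$. Since $h\theta=\sigma(V\theta)$, inequality \eqref{basic} gives $N\ge2^{2-p}|\nabla V|^p$.

Let $g\ge0$ be continuous and piecewise $C^1$ on $[0,\infty)$, with $g(0)=0$, and set $G(V)=\int_0^Vg'(s)s^{p-1}ds$. Let $\chi(t)$ be Lipschitz with compact support. Test \eqref{state} with $\sgn(u)g(V)\chi(t)e^{-\kappa t}$. Since $J\cdot\nabla V=\gamma N+h\,\partial_tV$, we obtain
\begin{multline}\label{ident}
\iint\Big(\gamma\chi g'(V)N+\chi'\big(g(V)j-G(V)\big)-\kappa\chi g(V)j\Big)\,d\theta\,dt\\
=\int\chi\,g(V)|z|^{-\kappa}f\sgn u\,dz .
\end{multline}
Define
\begin{gather*}
H(t)=\int_Sh^2,\qquad Q(t)=\int_Shj,\qquad D(t)=\int_S\EE,\\
\Phi(t)=\int_{B_{e^t}}|z|^{-\kappa}|f|\,dz,\qquad R(t)=\int_{B_{e^t}}h\,|z|^{-\kappa}|f|\,dz,\qquad
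W=Q-\frac12H+R .
\end{gather*}
We add a subscript $x$ when the centre matters. By Lemma \ref{comp}(v) and H\"older's inequality,
\begin{equation}\label{source}
h\le\bar C_0^{\,p-1},\qquad R\le\bar C_0^{\,p-1}\Phi,\qquad\Phi(t)\le\bar C\min(1,e^{\delta t}).
\end{equation}
Take $g(V)=V^{p-1}$ in \eqref{ident}, so that $G=h^2/2$. It follows that $W$ has a locally absolutely continuous representative, which we use from now on, and that
\begin{equation}\label{Wprime}
W'\ge D-\kappa Q .
\end{equation}

Next we estimate $\EE$ from below. Where $V>0$ put $\xi=P/V$ and $a=|\xi|^{p-2}$. Where $V=0$ we have $P=0$ a.e., and we put $a=1$. On $\{V>0\}$ we have $J=ha\xi$, $\nabla h=\gamma(p-1)h(\xi-\theta)$, and
$$\EE=\gamma(p-1)h^2\Big(\frac{1+a}2|\xi-\theta|^2+\frac12(a-1)(|\xi|^2-1)\Big).$$
For $s=2/(p-2)\le1$ we have $|\xi|^2=a^s$ and $|a^s-1|\ge s|a-1|/(1+a)$. Hence
\begin{equation}\label{coer}
\EE\ge\frac{1+a}{2\gamma(p-1)}|\nabla h|^2+\frac{h^2(a-1)^2}{2(1+a)} .
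\end{equation}
This implies $|J-h\theta|\le h(a|\xi-\theta|+|a-1|)\le C\sqrt{(1+a)\EE}$. Considering $a\le3$ and $a>3$ separately, it also implies $h^2(1+a)\le4h^2+8\EE$. Therefore
\begin{equation}\label{star}
h|J-h\theta|\le C\big(h\sqrt\EE+\EE\big),\qquad |Q-H|\le C\big(\sqrt{HD}+D\big).
\end{equation}
In particular $|Q-H|\le\frac14H+CD$, which gives
\begin{equation}\label{HQW}
H\le4W+CD,\qquad Q\le3W+CD,\qquad W\le H+R+CD .
\end{equation}
For large $p$, so that $C\kappa\le\frac12$, inequality \eqref{Wprime} now yields
\begin{equation}\label{almost}
W'\ge\tfrac12D-3\kappa W .
\end{equation}
Thus $e^{3\kappa t}W$ is nondecreasing.

We claim that $W\ge0$. Testing \eqref{state} with $|u|^{p-2}u$ times radial cutoffs shows that $Q(t)\ge-\bar C\Phi(t)$ for a.e.\ $t$. By \eqref{source}, $W$ is therefore bounded below. Letting $t\to-\infty$ in the monotone quantity $e^{3\kappa t}W$ proves the claim.

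By \eqref{HQW} and \eqref{almost}, for large $p$ we have $W\le2(H+R)+C_1W'$ with $C_1=C_1(d)$. Since $W$ is constant for large $t$, integration gives
\begin{equation}\label{upper}
W(t)\le C\int_t^\infty e^{-(s-t)/C_1}\big(H(s)+R(s)\big)\,ds .
\end{equation}

Finally we bound $u$ in terms of $W$. By \eqref{almost} and \eqref{HQW}, $\int_{t-1}^t(H+D)\le CW(t)$. The function $Z=h^{2/p}$ satisfies $Z^p=h^2$ and $|\nabla Z|^p\le2^pV^{p-2}|\nabla V|^p\le4^p\EE$. By Morrey's inequality its $C^{1/2}$ seminorm on $[t-1,t]\times S$ is at most $CW(t)^{1/p}$. If its maximum $Z_0$ on this set exceeds $W(t)^{1/p}$, then $Z\ge(1-\frac1p)Z_0$ on a subset of measure $cp^{-2d}$. In either case $h^2\le Cp^{2d}W(t)$ on $[t-1,t]\times S$. Apply this at every $s\le t$, and use $W(s)\le e^{3\kappa(t-s)}W(t)$ and $\gamma^{-2p}\le C$. The result is
\begin{equation}\label{sup}
\sup_{B_{e^t}}|u|\le\big(Cp^{2d}W(t)\big)^{1/(2p-2)}e^{\gamma t}.
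\end{equation}

\begin{prop}
If $p$ exceeds a number depending only on $d$, then at every point of $\Sigma\cap\Omega^*$ the function $e^{3\kappa t}W(t)$ is nonnegative and nondecreasing, and \eqref{Wprime}--\eqref{sup} hold.
\end{prop}

\section{Case of slow growth}\label{slow}

Let $\lambda=1$, and set
$$T=\sqrt p,\qquad W_*=\frac1{\omega_d},\qquad\mu_*=\frac{2\omega_{d-1}}{\omega_d}.$$

\begin{dfn}\label{window}
The interval $[t,t+T]$ is an $\eps$-window at $x\in\Sigma\cap\Omega^*$ if $p\ge1/\eps$, $W_x(t)>0$ and, with $\rho=e^{t+T}$,
\begin{enumerate}
\item[(a)] $\Sigma\not\subset\overline B_\rho(x)$, and \eqref{join} holds;
\item[(b)] $\Phi_x(t+T)\le\eps^pW_x(t)^{1/2}$ and $R_x(t+T)\le\eps W_x(t)$;
\item[(c)] $W_x(t+T)\le(1+\eps T/p)W_x(t)$.
\end{enumerate}
\end{dfn}

Consider a sequence of $\eps_k$-windows with $\eps_k\to0$, in which all the data except $d$ may vary. Then $p\to\infty$. We omit the index $k$, pass to subsequences freely, and write $o(1)$ for quantities that tend to zero.

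The scaling \eqref{scale} translates $t$, multiplies $W$ and $R$ by $A^{2p-2}$, and multiplies $\Phi$ by $A^{p-1}$. So it preserves (a)--(c). We use it to arrange $x=0$, $t=0$ and $W(0)=W_*$. In terms of the original value $W_x(t)$, the penalization constant becomes
\begin{equation}\label{lam}
\lambda=A^p=\big(W_*/W_x(t)\big)^{p/(2p-2)} .
\end{equation}
Our main task is to show that $\lambda\to1$.

Since $\kappa T\to0$, condition (c) and the monotonicity of $e^{3\kappa t}W$ give $W=W_*+o(1)$ uniformly on $[0,T]$. By \eqref{almost} and \eqref{HQW}, $\int_0^TD\le CT/p$ and $\int_0^TH\le CT$. Then \eqref{star} gives $\int_0^T|Q-H|=o(T)$. As $W=\frac12H+(Q-H)+R$ and $R=o(1)$, we deduce the first of the following estimates. The second then follows from \eqref{Wprime} and (c):
\begin{equation}\label{avg}
\int_0^T|H-2W_*|=o(T),\qquad p\int_0^TD\le\big(2(d-1)W_*+o(1)\big)T .
\end{equation}

\medskip\noindent{\it Step 1: the flux $J$ is close to $h\theta$.}
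Estimate \eqref{star} says little where $h$ is small. To handle that region we use \eqref{ident} again, with
$$g(V)=\int_0^{\min(V,1)}\frac{ds}{1-s+1/p}.$$
Here $0\le g\le\log(p+1)$ and $0\le G\le1$. We claim that, for every $\zeta\in(0,1)$,
\begin{equation}\label{point}
|J|\le2h+\zeta+C_\zeta\big(g'(V)N+\EE\big).
\end{equation}
If $V\ge1$, this follows from \eqref{star}. Suppose that $V<1$ and $|J|\ge2h+\zeta$. Then $|P|\ge2^{1/(p-1)}V$ and $|P|\ge\zeta^{1/(p-1)}\ge\max(\zeta,1-C_\zeta/p)$. Hence $|P|-V\ge c_\zeta/p$, and so $1-V+1/p\le C_\zeta(|P|-V)$. On the other hand,
$$N\ge(|J|-h)(|P|-V)\ge\tfrac12|J|(|P|-V).$$
Thus $|J|\le C_\zeta g'(V)N$, which proves \eqref{point}.

Let $L=p^{1/4}$ and $I_i=[iL,T-iL]$, and set
$$X_i=\iint_{I_i\times S}|J|,\qquad Y_i=\iint_{I_i\times S}g'(V)N .$$
For $r=e^t$ with $0\le t\le T-\log p$, apply Lemma \ref{comp}(ii) with $\rho=pr$. Together with \eqref{sup} and (b), it gives $\int_{B_r}|\nabla u|^p\le Cp^{2d+1}r$. Since $|\nabla u|^pdz=e^t|P|^pd\theta\,dt$ and $|J|\le1+|P|^p$, we get the rough bound $X_1\le Cp^{2d+1}T$.

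Now take in \eqref{ident} a cutoff supported in $I_i$, equal to $1$ on $I_{i+1}$, with $|\chi'|\le1/L$. For large $p$ this gives
$$Y_{i+1}\le C\,\frac{\log p}L\,(X_i+T)\le p^{-1/5}(X_i+T).$$
By \eqref{point} with $\zeta=\frac12$, we also have $X_{i+1}\le C(T+Y_{i+1})$. Iterating up to $m=10d+6$, we find $X_m\le CT$ and $Y_{m+1}=o(T)$.

Where $h\ge\zeta$, estimate \eqref{star} gives $|J-h\theta|\le C(\sqrt\EE+\EE/\zeta)$. Where $h<\zeta$, estimate \eqref{point} gives $|J-h\theta|\le4\zeta+C_\zeta(g'(V)N+\EE)$. Since $\zeta$ is arbitrary,
\begin{equation}\label{fluxid}
\iint_{I_{m+1}\times S}|J-h\theta|=o(T).
\end{equation}

\medskip\noindent{\it Step 2: the limit profile.}
The interval $I_{m+1}$ contains $(1-o(1))T$ disjoint unit intervals. By \eqref{avg} and \eqref{fluxid}, the integrals of $|H-2W_*|$ and of $\int_S|J-h\theta|$ are $o(1)$ on all but $o(T)$ of them. Among the remaining ones, choose one on which $\int D$ is least. Move it to $[0,1]$ by the scaling \eqref{scale} with $A=1$, which leaves $\lambda$ unchanged. On $\mathcal Z=(0,1)\times S$ we then have
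\begin{equation}\label{unit}
\int_{\mathcal Z}|J-h\theta|\to0,\qquad\int_{\mathcal Z}h^2\to2W_*,\qquad\limsup\,p\int_{\mathcal Z}\EE\le2(d-1)W_* .
\end{equation}
The chosen interval is at distance at least $L$ from the ends of the window. So, by \eqref{sup} and (b), for every fixed $\rho\ge1$,
\begin{equation}\label{lin}
\sup_{B_\rho}|u|\le\rho+o(1),\qquad[f]_{B_\rho}\to0 .
\end{equation}

By \eqref{coer}, $p\,\EE\ge\frac12(1+a)|\nabla h|^2$. Hence $h$ converges to some $h_*\ge0$ weakly in $H^1(\mathcal Z)$, strongly in $L^2$, and a.e. The last term of \eqref{coer} tends to zero in $L^1$, so $a\to1$ a.e.\ on $\{h_*>0\}$. It follows that
$$\Big(\frac{1+\min(a,1)}2\Big)^{1/2}1_{\{h_*>0\}}\nabla h\rightharpoonup\nabla h_*\quad\hbox{in }L^2(\mathcal Z).$$
By lower semicontinuity and \eqref{unit},
\begin{equation}\label{ray}
\int_{\mathcal Z}|\nabla h_*|^2\le(d-1)\int_{\mathcal Z}h_*^2,\qquad\int_{\mathcal Z}h_*^2=2W_* .
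\end{equation}

Let $K$ be a Kuratowski limit of the closed sets $\Sigma\cup\Omega^c$. By (a) and connectedness, $K$ meets every sphere centred at $0$. Apply Lemma \ref{comp}(i) to $u$, use \eqref{lin}, and let $\rho\to\infty$. This gives $\limsup|u(z)|\le\dist(z,K)$ for every $z$. At a.e.\ point where $h_*>0$ we have $V\to1$, that is, $|u(z)|\to|z|$. Therefore
\begin{equation}\label{dagger}
\dist(z,K)\ge|z|\qquad\hbox{for a.e.\ }z=e^t\theta\hbox{ with }h_*(t,\theta)>0 .
\end{equation}

Choose points $y_i\in K\setminus\{0\}$ with $y_i\to0$ and $y_i/|y_i|\to-\ee$ for some $\ee\in S$. If $z\cdot\ee<0$, then $|z-y_i|<|z|$ for large $i$. By \eqref{dagger}, $h_*=0$ a.e.\ on $\{\theta\cdot\ee<0\}$. The first Dirichlet eigenvalue of the hemisphere $\{\theta\cdot\ee>0\}$ is $d-1$. It is simple, with eigenfunction $\theta\cdot\ee$. Hence \eqref{ray} forces $\partial_th_*=0$ and
\begin{equation}\label{prof}
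h_*=\frac2{\omega_d}(\theta\cdot\ee)_+,\qquad\hbox{so that}\qquad\int_Sh_*\theta=\ee,\quad\int_Sh_*=\mu_* .
\end{equation}
By \eqref{unit}, $j\to h_*$ in $L^1(\mathcal Z)$.

Now \eqref{dagger} gives, by continuity, $\theta\cdot y\le|y|^2/2$ whenever $y\in K$, $\theta\in S$ and $\theta\cdot\ee\ge0$. Let $y'$ be the projection of $y$ on the half-line $\{-s\ee:s\ge0\}$. If $y\ne y'$, taking $\theta=(y-y')/|y-y'|$ shows that $|y-y'|\le|y|^2/2$. Consequently
\begin{equation}\label{flat}
\big|\,y+|y|\ee\,\big|\le|y|^2\qquad\hbox{for all }y\in K .
\end{equation}

\medskip\noindent{\it Step 3: competitors.}
Consider competitors $\Sigma'$ with $\Sigma\triangle\Sigma'\subset\overline B_1$, and points $y\in\Sigma'\cap\overline B_1$. Both may vary along the sequence. By Lemma \ref{comp}(iii) and \eqref{lin}, $|u'-u|\le C$. Then Lemma \ref{comp}(i), with $\rho$ arbitrarily large, gives $|u'(z)|\le|z-y|+o(1)$ uniformly on $B_3$.

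Apply Lemma \ref{comp}(iv) with $\chi=\min(1,(1-\log|z|)_+)$. We obtain
$$\lambda\big(\HH^1(\Sigma)-\HH^1(\Sigma')\big)\le\int_{\mathcal Z}e^{\kappa t}\Big(u'\sgn u-\frac{|u|}{p'}\Big)j+o(1).$$
The factor multiplying $j$ is bounded, so we may replace $j$ by $h_*$. On $\{h_*>0\}$ we have $|u|\to|z|$ a.e. Moreover $|z-y|-|z|\le-\theta\cdot y+|y|^2/2$ for $|z|\ge1$. By \eqref{prof},
\begin{equation}\label{sharp}
\lambda\big(\HH^1(\Sigma)-\HH^1(\Sigma')\big)\le-y\cdot\ee+C|y|^2+o(1).
\end{equation}

Fix a small $\tau>0$. We first lengthen $\Sigma$. By \eqref{flat}, the point $y=\tau\ee$ is not in $K$, so it eventually lies in $\Omega$. Add to $\Sigma$ a curve from $0$ to $y$ of length at most $(1+\eps)\tau$. Then \eqref{sharp} gives $\liminf\lambda\ge1-C\tau$.

We next shorten $\Sigma$, using a reconnection device of Paolini and Stepanov \cite{PS}, also used in \cite{Bul}. Write $\ell=\ell_0$ and $n=n_0$, and note that $\ell(s)\ge s$ for $s\le1$. There is $s\in[\tau,2\tau]$ with
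$$n(s)^{1-1/d}\le d\,\ell(s)/\tau .$$
Otherwise $n\le\ell'$ would imply that the nonincreasing function $(\ell/\tau)^{-1/(d-1)}$ has derivative less than $-1/\tau$ a.e.\ on $[\tau,2\tau]$. This is impossible, since its values lie in $(0,1]$.

By \eqref{flat}, the points of $\Sigma\cap\partial B_s$ eventually lie in $B_{5\tau^2}(-s\ee)$. Among any $i\ge2$ points of this ball, two are at distance at most $C\tau^2i^{-1/d}$. Join such a pair using \eqref{join}, discard one of its two points, and repeat. This connects all of $\Sigma\cap\partial B_s$ inside $\overline\Omega\cap B_1$, with total length at most $C\tau^2n(s)^{1-1/d}\le C\tau\ell(s)$. The union $\Sigma'$ of this network with $\Sigma\setminus B_s$ is compact and connected. Taking $y\in\Sigma\cap\partial B_s$ in \eqref{sharp}, we get
\begin{equation}\label{cut}
\lambda(1-C\tau)\ell(s)\le s+C\tau^2+o(1).
\end{equation}
Hence $\limsup\lambda\le1+C\tau$. As $\tau$ is arbitrary, $\lambda\to1$.

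By \eqref{lam}, this means that $W_x(t)\to W_*$ and $A^{p-1}\to1$. For a fixed small $\tau$, inequality \eqref{cut} also shows that eventually $\ell(s)<2s$. Finally, for the cutoff $\chi$ used above,
$$\mu(B_1)\le\int\chi\,d\mu=\int_{\mathcal Z}e^{\kappa t}j+o(1)\le\mu(B_e),$$
and the middle term tends to $\mu_*$. The dilation in Step 2 changed $\mu$ by a factor between $e^{-\kappa T}$ and $1$, which tends to $1$. All these conclusions hold along a subsequence of any sequence of windows with $\eps_k\to0$. Returning to the original variables, we obtain the following statement.

\begin{prop}\label{pin}
For every $\eta>0$ there is $\eps=\eps(d,\eta)\in(0,1)$ such that, if $\lambda=1$ and $[t,t+T]$ is an $\eps$-window at $x$, then
\begin{enumerate}
\item[(i)] $|W_x(t)-W_*|\le\eta W_*$;
\item[(ii)] $\mu(B_{e^t}(x))\le(1+\eta)\mu_*e^{\kappa t}$ and $\mu(B_{e^{t+T}}(x))\ge(1-\eta)\mu_*e^{\kappa t}$;
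\item[(iii)] $\ell_x(s)<2s$ for some $s\in(0,e^{t+T}]$.
\end{enumerate}
\end{prop}

\section{Case of endpoints}\label{ends}

By \eqref{scale} we may assume $\lambda=1$. We use Proposition \ref{pin} with two levels of precision. Fix $\eta\in(0,\frac1{20}]$ and let $\eps=\eps(d,\eta)$. Choose $\eta'\in(0,\eta]$ so that $e^{8(d-1)\eta'/\eps}<1+\eta$, and let $\eps'=\min(\eps,\eps(d,\eta'))$. Put
$$\vartheta=(1+\eps'T/p)^{-1},\qquad T_1=8\eta'p/\eps+T .$$
We take $p$ so large that Section \ref{mono} applies and
$$p\ge1/\eps',\qquad e^{\kappa T_1}\le1+\eta,\qquad e^{3\kappa T}(1-2\eta')\le1-\eta',\qquad3^\kappa\le\tfrac43 .$$
These conditions involve only $d$ and $\eta$. From now on $p$ is fixed.

Let $\Sigma_0\subset\Sigma\cap\Omega^*$ be compact. By \eqref{source} there is $t_0\le-T$, with $e^{\delta t_0/2}\le W_*/2$, that has the following property. For $x\in\Sigma_0$ and $t\le t_0$, conditions (a) and (b) of Definition \ref{window} hold with $\eps'$ whenever $W_x(t)>e^{\delta t/2}$. By Proposition \ref{pin}(i), for all such $x$ and $t$ at least one of the following holds:
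\begin{equation}\label{tri}
W_x(t)\le e^{\delta t/2},\qquad W_x(t)\le\vartheta W_x(t+T),\qquad|W_x(t)-W_*|\le\eta'W_* .
\end{equation}
We draw two consequences.

First, let $\overline W\ge W_*$ bound $W_x(t)$ for $x\in\Sigma_0$ and $t\in[t_0,t_0+T]$. Such a bound exists by \eqref{source} and \eqref{upper}. By \eqref{tri}, $W_x(t)\le\max((1+\eta')W_*,\vartheta W_x(t+T))$. Iteration gives
\begin{equation}\label{t1}
W_x(t)\le(1+\eta')W_*\qquad\hbox{for }t\le t_1:=t_0-T\Big\lceil\frac{\log(\overline W/W_*)}{\log(1/\vartheta)}\Big\rceil .
\end{equation}

Second, suppose that $W_x(t')<(1-2\eta')W_*$ for some $t'\le t_0$. Then $W_x(t'-T)\le e^{3\kappa T}W_x(t')<(1-\eta')W_*$. So the third alternative of \eqref{tri} fails at $t'-T$, and
$$W_x(t'-T)\le\max\big(e^{\delta(t'-T)/2},\vartheta W_x(t')\big)<(1-2\eta')W_* .$$
By induction, $W_x(t'-iT)\le W_*\max(\vartheta,e^{-\delta T/2})^i$ for all $i\ge0$. Now use the monotonicity of $e^{3\kappa t}W$, then \eqref{sup} and Lemma \ref{comp}(ii) with $\rho=2r$. We find $b>0$ and $0<\beta\le\frac12\min(\delta,1)$, depending only on $d,p,q,\eta$, such that
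\begin{equation}\label{decay}
W_x(t)\le\bar Ce^{bt}\quad(t\le t'),\qquad\int_{B_r(x)}|\nabla u|^p\le\bar Cr^{1+2\beta}\quad(2r\le e^{t'}).
\end{equation}
Here $\bar C$ depends on $t'$ but not on $x$.

Thus \eqref{decay} holds, for some $t'$, at every point of $\Sigma_0$ outside the set
$$E=\big\{x\in\Sigma_0\ :\ W_x(t)\ge(1-2\eta')W_*\hbox{ for all }t\le t_1\big\}.$$
We show that $E$ is finite. Let $x\in E$. By \eqref{t1}, the oscillation of $\log W_x$ on $(-\infty,t_1]$ is at most $4\eta'$. If an interval $[t,t+T]$ in this range is not an $\eps$-window, then it violates (c), so $\log W_x$ increases across it by at least $\eps T/2p$. There can be at most $8\eta'p/(\eps T)$ consecutive intervals of this kind. Hence
\begin{equation}\label{dense}
\hbox{every closed interval of length }T_1\hbox{ in }(-\infty,t_1]\hbox{ contains an }\eps\hbox{-window at }x .
\end{equation}
Let $r\le r_1:=e^{t_1-T_1}$. Apply Proposition \ref{pin}(ii) to a window in $[\log r-T_1,\log r]$ and to a window in $[\log r,\log r+T_1]$. Since $e^{\kappa T_1}\le1+\eta$, we obtain
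\begin{equation}\label{load}
(1-3\eta)\mu_*r^\kappa\le\mu(B_r(x))\le(1+3\eta)\mu_*r^\kappa\qquad(x\in E,\ r\le r_1).
\end{equation}
Suppose that $x,y\in E$ are at distance $2r>0$, with $3r\le r_1$. The balls $B_r(x)$ and $B_r(y)$ are disjoint and contained in $B_{3r}(x)$. Then \eqref{load} gives $2(1-3\eta)\le\frac43(1+3\eta)$, which is false for $\eta\le\frac1{20}$. So the balls of radius $r_1/3$ centred on $E$ are disjoint, and
\begin{equation}\label{card}
\#E\le C\|f\|_1\,r_1^{-\kappa}.
\end{equation}

Every endpoint $x\in\Sigma_0$ belongs to $E$. Indeed, let $U$ be a small relatively open neighbourhood of $x$ in $\Sigma$ whose boundary is one point. The closed sets $\overline U$ and $\Sigma'=\Sigma\setminus U$ cover $\Sigma$ and meet only at that point, so both are connected. With $r=\max_{z\in\overline U}|z-x|$ we therefore have $\HH^1(U)\ge r$. If $x\notin E$, then \eqref{cost} and \eqref{decay} give $r\le\bar Cr^{1+2\beta}$, which is false for small $U$.

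The set $\Sigma$ has no loops. This is \cite[Theorem 4.1]{Bul}; in our range it also follows directly from \eqref{cost}. At $\HH^1$-a.e.\ point $x$ of a loop we have $\ell_x(s)/2s\to1$ and $\int_{B_s(x)}|\nabla u|^p=o(s)$. Hence $n_x(s)=2$ for some arbitrarily small $s$. The two points of $\Sigma\cap\partial B_s(x)$ lie on the loop, which joins them outside the ball. So $\Sigma\setminus B_s(x)$ is connected, and \eqref{cost} gives the contradiction $2s\le o(s)$.

Now let $x\in\Sigma\cap\Omega^*$. Choose a small $s$ with $n_x(s)<\infty$ and $\Sigma\cap\overline B_s(x)\subset\Omega^*$. Let $Y$ be the component of $\Sigma\cap\overline B_s(x)$ containing $x$. By local connectedness, $Y$ is a neighbourhood in $\Sigma$ of each of its points in $B_s(x)$. So each endpoint of $Y$ either lies on $\partial B_s(x)$ or is an endpoint of $\Sigma$. By \eqref{card}, applied with $\Sigma_0=\Sigma\cap\overline B_s(x)$, there are finitely many of them. Hence $Y$ is a finite tree. If $\Omega^*=\overline\Omega$, we can take $\Sigma_0=\Sigma$ and conclude that $\Sigma$ itself is a finite tree. With $\eta=\frac1{20}$, this proves our main result.

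\begin{thm}\label{tree}
For every $d\ge2$ there is $p_0(d)$ with the following property. Let $p\ge p_0(d)$ and $\lambda>0$, let $\Omega\subset\R^d$ be bounded and open, and let $f\in L^q(\Omega)$ with $q>dp/(dp-d+1)$. Let $\Sigma$ be a minimizer of \eqref{prob} with more than one point. Then every point of $\Sigma\cap\Omega$ has a neighbourhood in $\Sigma$ that is a finite tree. If $\Omega$ is convex or of class $C^1$, then $\Sigma$ is a finite tree.
\end{thm}

We can now identify $E$. If $x\in\Sigma_0$ is not an endpoint, at least two edges leave it, so $\ell_x(s)\ge2s$ for all small $s$. By \eqref{dense} and Proposition \ref{pin}(iii), $x\notin E$. Thus $E$ is exactly the set of endpoints in $\Sigma_0$. At the other points, \eqref{decay} and H\"older's inequality give
$$\mu(B_r(x))\le\int_{B_{2r}(x)}\big(r^{-1}|\nabla u|^{p-1}+|f|\big)=o(r^\kappa).$$
Restoring $\lambda$ and renaming $3\eta$ in \eqref{load}, we obtain a necessary condition of optimality.

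\begin{thm}\label{tip}
For every $\eta>0$ there is $p_0(d,\eta)$ such that the following holds for $p\ge p_0(d,\eta)$, under the hypotheses of Theorem \ref{tree}. If $x\in\Sigma\cap\Omega^*$ is an endpoint, then for all small $r$
$$1-\eta\le\frac{\omega_d}{2\omega_{d-1}}\,\frac{\mu(B_r(x))}{\lambda^{1/p'}r^{(d-1)/p}}\le1+\eta .$$
At every other point of $\Sigma\cap\Omega^*$ this ratio tends to zero as $r\to0$.
\end{thm}

\section{Case of regular points and junctions}

Keep $\lambda=1$ and $\eta=\frac1{20}$. Let $x\in\Sigma$ not be an endpoint, and assume that $x\in\Omega$ or that $\Omega$ is convex. Take for $\Sigma_0$ a compact neighbourhood of $x$ in $\Sigma$.

We first make \eqref{decay} uniform near $x$. Since $x\notin E$, estimates \eqref{decay} and \eqref{sup} give $H_x(t)\to0$ as $t\to-\infty$. The functions $H_y(t)$ are uniformly bounded and continuous in $y\in\Sigma_0$, and $R_y$ is controlled by \eqref{source}. By \eqref{upper} and dominated convergence, there is $t'\le t_0$ such that $W_y(t')<W_*/2$ for all $y\in\Sigma$ near $x$. So \eqref{decay} holds at all these points with one constant. By \eqref{cost},
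\begin{equation}\label{amin}
\HH^1(\Sigma)\le\HH^1(\Sigma')+\bar Cr^{1+2\beta}
\end{equation}
whenever $y\in\Sigma$ is near $x$, $r$ is small, and $\Sigma'$ is a competitor that meets $\overline B_r(y)$ and coincides with $\Sigma$ outside this ball.

By Theorem \ref{tree}, near $x$ the set $\Sigma$ consists of $m\ge2$ arcs issuing from $x$. Let $\Gamma:[0,r]\to\Sigma$ be a short subarc near $x$, parametrized by arclength, with no branching point in its interior. Replacing it by its chord in \eqref{amin} gives $r-|\Gamma(r)-\Gamma(0)|\le\bar Cr^{1+2\beta}$. If $v$ is the mean of $\Gamma'$, it follows that
$$\frac1r\int_0^r|\Gamma'-v|^2=1-|v|^2\le\bar Cr^{2\beta}.$$
By Campanato's criterion, each of the $m$ arcs is $C^{1,\beta}$ up to $x$. If $m=2$, their union is a $C^{1,\beta}$ arc for the same reason.

Let $v_1,\dots,v_m$ be the unit tangents of the arcs at $x$. Suppose that two of them form an angle smaller than $120^\circ$. Remove the initial pieces of length $r$ of these two arcs. Reconnect $x$ and the two new ends by a shortest tree, which lies in their convex hull. This saves a fixed multiple of $r$ and contradicts \eqref{amin}. Hence $v_i\cdot v_k\le-\frac12$ for $i\ne k$, and
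$$0\le|v_1+\dots+v_m|^2\le m-\tfrac12m(m-1).$$
So $m\le3$, and if $m=3$ all three angles equal $120^\circ$.

\begin{thm}\label{reg}
Under the hypotheses of Theorem \ref{tree} there is $\beta=\beta(d,p,q)>0$ with the following property. Near every point $x\in\Sigma\cap\Omega$ that is not an endpoint, $\Sigma$ is either a $C^{1,\beta}$ arc, or the union of three arcs that are $C^{1,\beta}$ up to $x$ and meet there at $120^\circ$. If $\Omega$ is convex, this also holds at the points of $\Sigma\cap\partial\Omega$ that are not endpoints.
\end{thm}

\section{Case of bounded loads in a convex domain}

Let $\Omega$ be convex and $q=\infty$. We follow the constants of Section \ref{ends}, with $\Sigma_0=\Sigma$ and $\eta=\frac1{20}$. Then $\eps$, $\eta'$ and $\eps'$ depend only on $d$. The number
$$\Lambda=\lambda^{-1/p'}\|f\|_\infty(\diam\Omega)^d(\diam\Sigma)^{-(d-1)/p}$$
is invariant under \eqref{scale}, so we may assume $\lambda=1$ and $\diam\Sigma=1$. Then $\rho:=\diam\Omega\ge1$, $\|f\|_\infty\le\Lambda$ and $\|f\|_1\le C\Lambda$.

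In this setting $\bar C_0=C$, $1\le\delta\le d$ and $\Phi(t)\le C\Lambda e^{\delta t}$. Condition (a) of Definition \ref{window} holds as soon as $e^{t+T}<\frac12$. So we can take
$$t_0=-C\big(p+\log(1+\Lambda)\big).$$

To estimate $\overline W$, put the origin at a point of $\Sigma$. The function
$$\psi(z)=\int_0^{|z|}\Big(\frac{\|f\|_\infty(\rho^d-s^d)}{d\,s^{d-1}}\Big)^{1/(p-1)}ds$$
is nonnegative and solves $-\dive\sigma(\nabla\psi)=\|f\|_\infty$ in $B_\rho\setminus\{0\}$. By comparison, $|u|\le\psi\le\alpha^{-1}\Lambda^{1/(p-1)}|z|^\alpha$. Since $\alpha^{1-p}\le C$, this gives $h\le C\Lambda e^{-\kappa t}$. Hence $H\le C\Lambda^2e^{-2\kappa t}$ and $R\le C\Lambda^2$.

By \eqref{upper} we can therefore take $\overline W=C(1+\Lambda)^C$. Then \eqref{t1} gives $|t_1|\le Cp\,(1+\log(1+\Lambda))$, and so $r_1^{-\kappa}\le C(1+\Lambda)^C$. Inserting this in \eqref{card} proves our last result.

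\begin{thm}\label{count}
Under the hypotheses of Theorem \ref{tree}, assume that $\Omega$ is convex and $f$ is bounded. Then $\Sigma$ has at most $C(1+\Lambda)^C$ endpoints, where $C$ depends only on $d$. In particular, for fixed $\Omega$, $f$ and $\lambda$, the numbers of endpoints and of triple junctions stay bounded as $p\to\infty$ along any family of minimizers for which $(\diam\Sigma)^{1/p}$ stays away from zero.
\end{thm}

\end{document}
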